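# Markovian Score Climbing Tunes Its Own Acceptance Rate, Until It Collapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Markovian score climbing (MSC) fits a variational approximation to the states of Markov chains that use this approximation as their proposal. Its rejection rate is usually analyzed with the proposal frozen. We determine the rate of the running algorithm for a $d$-dimensional Gaussian target, a full-covariance Gaussian family, $N$ parallel independent Metropolis-Hastings (IMH) chains, and a constant natural-gradient stepsize $\gamma=\kappa Nd^{-3/2}$. For every $\kappa$ up to a threshold $\kappa_1\approx0.71$, the long-run acceptance rate tends to the same constant, about $0.61$. The frozen kernel would accept with exponentially small probability. Above the threshold, a positive fraction of the learned covariance spectrum collapses to zero. We also show that, for every target and small $\gamma$, at most about $(N/\gamma)^{2/3}$ directions survive.

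## 1 Introduction

Variational inference (VI) replaces an intractable posterior $p$ with the closest member $q$ of a tractable family. The inclusive divergence $D_{\mathrm{KL}}(p\,\|\,q)$ is an attractive measure of closeness because it penalizes approximations that are too narrow. Its gradient, however, is an expectation under $p$.

MSC (Naesseth et al., 2020; Ou & Song, 2020) estimates this gradient with a persistent Markov chain whose proposals come from $q$. Anonymous (n.d.) proposes running parallel IMH chains and makes the rejection rate central to the analysis. The argument is that a large divergence forces frequent rejections, which suppress gradient noise until $q$ has improved.

That calculation treats the state as a draw from $p$, unrelated to $q$. In MSC, every rejection moves $q$ toward the retained state and so lowers its importance weight. We therefore ask: *how often does the running algorithm reject?* In high dimensions, we find a whole range of stepsizes over which the answer does not depend on the quality of $q$.

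**Contribution Summary** **(i)** For Gaussian targets, we find the limiting acceptance rate, the learned spectrum, and the exact stepsize at which this equilibrium breaks down (**Section 3.1**). **(ii)** We bound the number of directions that MSC can sustain, for every target (**Section 3.2**). **(iii)** We quantify the advantage of parallel chains over multiple proposals (**Section 3.3**).

## 2 Background and Motivation

### 2.1 Score Climbing with a Gaussian Family

Let $q_t=\mathcal N(\mu_t,\Sigma_t)$ and $w_t=p/q_t$. Write $\bar z=(1,z)$ and $M_t=\mathbb E_{q_t}[\bar z\bar z^\top]$. At iteration $t$, each of $N$ chains draws $J$ independent proposals from $q_t$. Chain $i$ then selects $z_t^i$ from its *candidates*, which are its previous state and its proposals. We consider two kernels.

- **IMH** has $J=1$ and replaces $z$ by the proposal $Y$ with probability $\min(1,w_t(Y)/w_t(z))$.
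- **Conditional importance sampling (CIS)** has any $J\ge1$ and selects a candidate with probability proportional to $w_t$.

The natural-gradient step in the mean parameters is

$$M_{t+1}=(1-\gamma)M_t+\varepsilon\sum_{i=1}^N\bar z_t^i\bar z_t^{i\top},\qquad \varepsilon=\gamma/N. \tag{1}$$

This is also the usual moment update of adaptive MCMC (Andrieu & Thoms, 2008). The initial states, $\mu_0$, and $\Sigma_0\succ0$ are arbitrary. The numbers $N$ and $J$ are fixed.

### 2.2 What the Frozen Kernel Predicts

Take $p=\mathcal N(0,I_d)$, freeze $q$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. Since $\min(1,a)\le\sqrt a$, the stationary acceptance rate of either kernel is at most

$$J\Big(\int\sqrt{pq}\Big)^2\le J\prod_{i=1}^d\frac{2\sqrt{\lambda_i}}{1+\lambda_i}. \tag{2}$$

This is exponentially small whenever a positive fraction of the eigenvalues stays away from one.

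## 3 Self-Tuning and Collapse

### 3.1 The Acceptance Rate of the Running Algorithm

**Two Constants** For independent standard normal variables $\xi_{k,j}$, define

$$\Phi_J(\delta)=\mathbb E\max_{k\ge0,\;1\le j\le J}\big[\xi_{k,j}-(k+\tfrac12)\delta\big],\qquad\delta>0.$$

This function is continuous and strictly decreasing from $+\infty$ to $-\infty$. Let $\kappa_J$ be its root, and let $a_J$ be the probability that the maximizer has $k=0$ when $\delta=\kappa_J$. Quadrature gives $\kappa_1\approx0.71$ and $a_1\approx0.61$. The proofs do not use these decimals.

Let $\rho_t$ be the empirical distribution of the eigenvalues of $\Sigma_t$. *In the long run* means that $t$ is uniform on $\{0,\dots,T-1\}$, that $T\to\infty$ first (along any subsequence), and that $d\to\infty$ afterwards.

**Theorem 1.** *Let $p=\mathcal N(0,I_d)$ and $\gamma=\kappa Nd^{-3/2}$ with $\kappa>0$. Put $y=\kappa^2/(2\kappa_J^2)$. From any initialization, the following hold in the long run.*

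*(i) If $\kappa\le\kappa_J$, the acceptance probability of the chains tends to $a_J$. In probability, $d^{-1}\mathbb V_{q_t}[\log w_t]\to y/2$, and $\rho_t$ converges weakly to the scaled Marchenko–Pastur law with mean $1-y$ and density*

$$\frac{\sqrt{\big(4y(1-y)-(\lambda-1)^2\big)_+}}{2\pi y\lambda}. \tag{3}$$

*(ii) If $\kappa>\kappa_J$, then for every $\eta>0$, with probability tending to one, at least $(1-\kappa_J/\kappa-\eta)d$ eigenvalues of $\Sigma_t$ are smaller than $\eta$.*

*Proof.* See Appendices A.2–A.6.

By affine equivariance, the theorem covers every Gaussian target, with eigenvalues measured relative to the target covariance.

**The acceptance rate does not measure the fit.** In case (i), the inclusive divergence is at least of order $d$. By (2), freezing $q_t$ would give a stationary acceptance rate of $e^{-\Omega(d)}$. The running IMH chains nevertheless accept about 61% of their proposals, for every $N$ and every $\kappa\le\kappa_1$.

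**The chains underestimate the variance.** The mean of (3) falls to one half at the threshold. If (1) were fed exact samples from $p$ at the same stepsize, the long-run value of $\mathbb E\|M_t-I\|_F^2$ would be $O(\sqrt d)$. The spectrum would then concentrate at one.

**Why does the rate tune itself?** Here is the intuition. A retained state loses about $\varepsilon d^2/2$ units of log-weight per iteration. Fresh log-weights have a large standard deviation $\sigma$, so the chain essentially keeps its best candidate. It thus follows a running maximum with discount $\delta=\varepsilon d^2/(2\sigma)$.

The mean change of $D_{\mathrm{KL}}(q_t\|p)$ is then about $-\gamma\sigma\Phi_J(\delta)$. In equilibrium, $\sigma$ must adjust until $\delta=\kappa_J$, and this fixes the acceptance rate. The proof has to exclude oscillations, outlying eigenvalues, and rare but very long runs of rejections.

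### 3.2 A Limit That Holds for Every Target

Collapse does not depend on the target being Gaussian.

**Theorem 2.** *For every $\eta>0$ there is $\gamma_0=\gamma_0(N,J,\eta)>0$ with the following property. Suppose that $\gamma<\gamma_0$ and*

$$m=\Big\lceil(1+\eta)\big(\sqrt2\,\kappa_JN/\gamma\big)^{2/3}\Big\rceil\le d.$$

*Then, for every target and every rule that selects each state among its candidates, $\lambda_m(\Sigma_t)\to0$ exponentially fast, almost surely.*

*Proof.* See Appendix A.1.

The bound does not involve $d$. Since $\sqrt2\kappa_1\approx1.0$, parallel IMH sustains at most about $(N/\gamma)^{2/3}$ directions. Equivalently, no target and no acceptance rule can postpone collapse beyond $\sqrt2$ times the threshold of Theorem 1.

### 3.3 Parallel Chains or More Proposals

Suppose each iteration may evaluate the target $B$ times. Standard bounds on Gaussian maxima give $\kappa_B\asymp\sqrt{\log B}$. Theorem 1 then gives the following comparison.

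| Scheme | Critical stepsize | $\mathbb V_q[\log w]$ below it |
|---|---|---|
| Parallel IMH ($N=B$, $J=1$) | $\kappa_1B\,d^{-3/2}$ | $\gamma^2d^4/(4\kappa_1^2B^2)$ |
| One CIS chain ($N=1$, $J=B$) | $\kappa_B\,d^{-3/2}$ | $\gamma^2d^4/(4\kappa_B^2)$ |

Parallel chains reduce the equilibrium error like $1/B^2$. Additional CIS proposals reduce it only like $1/\log B$.

## 4 Related Works

**Score Climbing** Naesseth et al. (2020) prove consistency with decreasing stepsizes. Kim et al. (2022) bound mixing rates and gradient variances under bounded weights and scores. Anonymous (n.d.) studies rejection rates for a fixed proposal. These analyses do not identify the constant-stepsize equilibrium.

**High-Dimensional and Adaptive Sampling** Universal acceptance rates usually arise as optima that the user must tune toward (Roberts et al., 1997). The rate $a_J$ arises without tuning. Brown (2026) studies convergence profiles and unreliable diagnostics for IMH with a fixed proposal. Vihola (2011) asks whether adaptive random-walk Metropolis can collapse. Beh et al. (2025) find a superlinear sample-size threshold for importance-sampling estimates of covariance matrices.

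**Model Collapse** A Gaussian repeatedly fitted to its own samples degenerates (Shumailov et al., 2024; Bertrand et al., 2024). Filtering the samples can help (Yi et al., 2025) or hurt (Qiao et al., 2026). Theorem 2 limits every filter that chooses between a retained state and a fixed number of fresh samples.

**Borrowed Ideas** The running maximum is the linear-drift record model of Ballerini & Resnick (1985). Balancing a selection gain against a quadratic loss is standard for evolution strategies (Beyer, 2001). Wishart-type equilibria of multiplicative matrix recursions appear in Gautié et al. (2021). Here the coefficients of the recursion are not given in advance, since they depend on the spectrum through the chains.

## 5 Conclusions

At stepsizes of order $Nd^{-3/2}$, MSC keeps its acceptance rate constant by letting its approximation error grow, until the covariance collapses.

The results concern the update (1). They do not cover Adam, mean-field families, or Rao-Blackwellized CIS. Theorem 1 gives no rate in $d$ and does not control $o(d)$ exceptional eigenvalues. We have not run simulations.

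## References

Andrieu, C. and Thoms, J. A tutorial on adaptive MCMC. *Statistics and Computing*, 2008.

Anonymous. Inclusive variational inference with independent Metropolis-Hastings. Manuscript, n.d.

Ballerini, R. and Resnick, S. Records from improving populations. *Journal of Applied Probability*, 1985.

Beh, J., Morio, J., and Simatos, F. Phase transition for conditional covariance matrices estimated by importance sampling, and implications for cross-entropy schemes in high dimension. arXiv:2511.11351, 2025.

Bertrand, Q. et al. On the stability of iterative retraining of generative models on their own data. *ICLR*, 2024.

Beyer, H.-G. *The Theory of Evolution Strategies*. Springer, 2001.

Brown, A. Convergence of independence Metropolis-Hastings algorithms in high dimensions. arXiv:2610.34531, 2026.

Gautié, T., Bouchaud, J.-P., and Le Doussal, P. Matrix Kesten recursion, inverse-Wishart ensemble and fermions in a Morse potential. *Journal of Physics A*, 2021.

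Kim, K. et al. Markov chain score ascent: A unifying framework of variational inference with Markovian gradients. *NeurIPS*, 2022.

Naesseth, C., Lindsten, F., and Blei, D. Markovian score climbing: Variational inference with KL(p||q). *NeurIPS*, 2020.

Ou, Z. and Song, Y. Joint stochastic approximation and its application to learning discrete latent variable models. *UAI*, 2020.

Qiao, X. et al. When sample selection bias precipitates model collapse. arXiv:2606.13732, 2026.

Roberts, G., Gelman, A., and Gilks, W. Weak convergence and optimal scaling of random walk Metropolis algorithms. *Annals of Applied Probability*, 1997.

Shumailov, I. et al. AI models collapse when trained on recursively generated data. *Nature*, 2024.

Vihola, M. Can the adaptive Metropolis algorithm collapse without the covariance lower bound? *Electronic Journal of Probability*, 2011.

Yi, B. et al. Escaping model collapse via synthetic data verification. arXiv:2510.16657, 2025.

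## A Proofs

Constants $C$ do not depend on $d$, $t$, or the initialization. Let $\mathcal F_t$ be the history before the proposals of iteration $t$ are drawn. The *age* $A_t^i$ of $z_t^i$ is the number of iterations since it was proposed, so acceptance means $A_t^i=0$. Initial states count as proposed at iteration $-1$.

### A.1 Leverage and the Proof of Theorem 2

Define the *leverage*

$$g_t(z)=\bar z^\top M_t^{-1}\bar z=1+(z-\mu_t)^\top\Sigma_t^{-1}(z-\mu_t).$$

At the moment they are drawn, proposals have i.i.d. leverages with law $1+\chi_d^2$. Also, $\det M_t=\det\Sigma_t$.

**Lemma 1.** *Let $f(g)=g/(1-\gamma+\varepsilon g)$, with iterates $f^k$. For any selection rule, $g_{t+1}(z_t^i)\le f(g_t(z_t^i))$ and*

$$\log\frac{\det M_{t+1}}{\det M_t}\le(d+1)\log(1-\gamma)+\sum_i\log\Big(1+\frac{\varepsilon g_t(z_t^i)}{1-\gamma}\Big). \tag{4}$$

*Suppose $\varepsilon d^{3/2}\to\kappa>0$. There are $Z_t\ge0$ with uniformly exponential tails such that every proposal drawn at iteration $t-k$ with leverage $g$ satisfies*

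$$f^k(g)\le d+\sqrt d\,\big(Z_t-C^{-1}\min(k,\sqrt d)\big). \tag{5}$$

*For fixed $L$ and large $d$, we also have $f^k(g)\le Cd/L$ for all $g$ and all $k\ge L\sqrt d$, with $C$ independent of $L$.*

*Proof.* The first claim follows from $M_{t+1}\succeq(1-\gamma)M_t+\varepsilon\bar z_t^i\bar z_t^{i\top}$ and the Sherman–Morrison formula. The matrix determinant lemma and Hadamard's inequality give (4). Next,

$$\frac1{f^k(g)}=\frac{(1-\gamma)^k}{g}+\frac{1-(1-\gamma)^k}{N}.$$

This proves the last claim. It also proves (5) for $k\ge L_0\sqrt d$, where $L_0$ is a large constant.

For smaller $k$, concavity of $f^k$ and the same formula give

$$f^k(g)\le f^k(d)+(g-d)_+\le d+(g-d)_+-2C^{-1}k\sqrt d.$$

Let $Z_t$ be the maximum of $\big((g-d)/\sqrt d-k/C\big)_+$ over these proposals. Chi-square tails and a union bound finish the proof. ∎

*Proof of Theorem 2.* Fix $m$ coordinates. Their marginal moment matrix also obeys (1), so Lemma 1 applies in dimension $m$.

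For each chain, let $\hat g_t$ be the supremum of $f^k(g)$ over $k\ge0$ and over the leverages $g$ of its proposals at iteration $t-k$. We extend these leverages to negative times by independent copies. The sequence $\hat g_t$ is stationary and ergodic. It dominates the chain's leverage, up to an error from the initial state that vanishes as $t\to\infty$.

As $\gamma\to0$, we have $\varepsilon m^2/\sqrt{2m}\to\delta:=(1+\eta)^{3/2}\kappa_J$. For fixed $k$ and $g=m+O(\sqrt m)$, we have $f^k(g)=g-k\varepsilon m^2+o(\sqrt m)$. The central limit theorem and (5) therefore give

$$\frac{\hat g_t-m}{\sqrt{2m}}\Rightarrow\max_{k,j}(\xi_{k,j}-k\delta),$$

with convergence of all moments.

Insert $\hat g_t$ into (4), use $\log(1+a)\le a-a^2/2+a^3/3$, and apply the ergodic theorem. Almost surely, the exponential growth rate of this principal minor of $\Sigma_t$ is at most

$$N\varepsilon\big(\mathbb E\hat g_t-m-\tfrac12\varepsilon\,\mathbb E\hat g_t^2+O(1)\big)=\gamma\sqrt{2m}\,\big(\Phi_J(\delta)+o(1)\big).$$

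This is negative for small $\gamma$. Finally, $\lambda_m^m\le\lambda_1\cdots\lambda_m$, which is at most the sum of the finitely many principal minors of order $m$. ∎

### A.2 Long-Run Bounds

From now on, $p=\mathcal N(0,I)$ and $\varepsilon=\kappa d^{-3/2}$. Let $\bar{\mathbb E}$ and $\bar{\mathbb P}$ average over the algorithm, a uniform $t<T$, and a uniform chain.

It suffices to treat every sufficiently fast-growing sequence $T=T_d$, and we may pass to subsequences. We take $T_d$ so large that initial transients and polynomial shifts of $t$ are negligible. By telescoping, the averaged increment of each nonnegative quantity considered below is at least a negligible negative number.

Define the *height*

$$h_t(z)=\frac{2}{\sqrt d}\big(\log w_t(z)-\mathbb E_{q_t}\log w_t\big)=\frac{g_t(z)-d-1-|\bar z|^2+\operatorname{tr}M_t}{\sqrt d}.$$

For a proposal $Y=\mu_t+\Sigma_t^{1/2}\xi$, in an eigenbasis of $\Sigma_t$,

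$$h_t(Y)=d^{-1/2}\Big(\sum_l(1-\lambda_l)(\xi_l^2-1)-2\mu_t^\top\Sigma_t^{1/2}\xi\Big). \tag{6}$$

Its variance is $2V_t$, where $V_t=(\|\Sigma_t-I\|_F^2+2\mu_t^\top\Sigma_t\mu_t)/d$.

Write $g_t^i=g_t(z_t^i)$ and $h_t^i=h_t(z_t^i)$. Under either kernel, a candidate whose log-weight is $a$ below the best is selected with probability at most $e^{-a}$. Hence

$$h_t^i=\max_{\text{candidates}}h_t-e_t^i,\qquad e_t^i\ge0,\qquad\mathbb E[e_t^i\mid\mathcal F_t]\le C/\sqrt d. \tag{7}$$

**Lemma 2.** $\bar{\mathbb E}\big[|h_t^i|+\sqrt{V_t}+\min(A_t^i,\sqrt d)\big]\le C$.

*Proof.* Put $\Delta_t=M_t^{-1/2}(M_{t+1}-M_t)M_t^{-1/2}\succeq-\gamma I$. From (1),

$$\operatorname{tr}M_{t+1}-\operatorname{tr}M_t=\varepsilon\sum_i(g_t^i-d-1-\sqrt d\,h_t^i)=\operatorname{tr}\Delta_t-\varepsilon\sqrt d\sum_ih_t^i. \tag{8}$$

The quantity $\operatorname{tr}M_t-\log\det M_t$ is nonnegative, and $\operatorname{tr}\Delta_t-\log\det(I+\Delta_t)\le\|\Delta_t\|_F^2/(2(1-\gamma))$. Telescoping and using (5) gives

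$$\bar{\mathbb E}h_t^i\le\frac{\kappa}{2Nd^2}\,\bar{\mathbb E}\sum_{j,l}\big(\bar z_t^{j\top}M_t^{-1}\bar z_t^l\big)^2+o(1)\le C. \tag{9}$$

Since $M_{t+1}\preceq(1+\varepsilon\sum_jg_t^j)M_t$, equation (8) implies

$$h_{t+1}(z_t^i)\ge h_t^i-\varepsilon\sum_j(h_t^j)_+-D_t,$$

where $D_t\ge0$ and $\bar{\mathbb E}D_t\le C$. Proposals have mean height zero, so (7) gives

$$\mathbb E[h_{t+1}^i\mid\mathcal F_{t+1}]\ge h_{t+1}(z_t^i)_+-o(1).$$

Together with (9), these inequalities yield $\bar{\mathbb E}(h_t^i)_+\le C$ and $\bar{\mathbb E}h_t^i\ge-o(1)$. Thus $\bar{\mathbb E}|h_t^i|\le C$.

By (7), also $\bar{\mathbb E}h_t(Y)_+\le C$. The $L^1$ and $L^2$ norms of Gaussian quadratic polynomials are comparable, so $\bar{\mathbb E}\sqrt{V_t}\le C$.

Finally, telescoping (8) gives $\bar{\mathbb E}(g_t^i-d)/\sqrt d\ge-o(1)$. The age bound now follows from (5). ∎

### A.3 The Drift of the Spectrum

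For $s>0$ and a law $\rho$, define

$$\psi_s(\lambda)=\frac{s\lambda}{1+s\lambda},\qquad x(s)=\int\psi_s\,d\rho,\qquad m_j=\int\lambda^j\,d\rho,\qquad v=\int(1-\lambda)^2d\rho,$$

$$I_s=\int(1-\lambda)\psi_s\,d\rho=x+x/s-m_1.$$

Let $F_t(s)=d^{-1}\log\det(I+sM_t)$ and $Q_t=(M_t+I/s)^{-1}$. The matrices $M_t$ and $0\oplus\Sigma_t$ differ by rank one. Hence $\operatorname{tr}Q_tM_t=d\,x_t(s)+O(1)$, where $x_t$ is computed from $\rho_t$.

A proposal $Y$ drawn at iteration $t$ receives the permanent mark

$$\zeta(Y;s)=(\bar Y^\top Q_t\bar Y-\operatorname{tr}Q_tM_t)/\sqrt d.$$

We also allow $s=\infty$ in this definition.

Take any $K=K_d\to\infty$ with $K=o(\sqrt d)$. Let $\zeta_t(s)$, $c_t$ and $n_t(x)$ be the respective averages over the chains of

$$\zeta(z_t^i;s)1_{\{A_t^i\le K\}},\qquad\kappa\big(1+2A_t^i1_{\{A_t^i\le K\}}\big),\qquad\frac{\kappa A_t^ix^2}{1+\kappa A_t^ix/\sqrt d}+\frac{\kappa x^2}2.$$

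Direct differentiation shows that

$$n_t(0)=n_t'(0)=0,\qquad n_t''\ge(1-o(1))c_t\quad\text{on }[0,1]. \tag{10}$$

**Lemma 3.** *For fixed $s<\infty$, we have $\bar{\mathbb E}\zeta_t(s)^2\le C$ and*

$$F_{t+1}(s)-F_t(s)=\frac\gamma{\sqrt d}\big[\zeta_t(s)-n_t(x_t(s))+\mathrm{err}_t\big],\qquad\bar{\mathbb E}|\mathrm{err}_t|\to0.$$

*Proof.* Marks have uniformly exponential tails. By a union bound, the mark of a state of age $A$ has absolute value at most $Z_t'+C\log(2+A)$, where $Z_t'$ has exponential tails. Fix $L\ge1$. Lemma 2 then bounds the marks in $L^2$ on $\{A\le L\sqrt d\}$, and shows that discarding those with $K<A\le L\sqrt d$ costs $o(1)$.

Let $\Gamma_{ij}=\bar z_t^{i\top}Q_t\bar z_t^j$. Outside an event of superpolynomially small probability, the following hold throughout the last $L\sqrt d$ iterations:

- All candidates have leverage at most $2d$.
- All new marks have absolute value at most $\log^2d$.
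- Each proposal has $Q$-inner product at most $\sqrt d\log^2d$, in absolute value, with every candidate of another chain.

The last claim holds because, given the other candidate $z$, the inner product is Gaussian with second moment at most $g(z)$. By (5), the exceptional event contributes negligibly to expectations.

The determinant lemma gives

$$d\,(F_{t+1}-F_t)=\varepsilon\sum_i(\Gamma_{ii}-d\,x_t)-\tfrac12\varepsilon^2\|\Gamma\|_F^2+O(d^{-3/2}). \tag{11}$$

By Woodbury's formula, updating $Q$ while keeping the states fixed changes $\Gamma$ to

$$\Gamma(I+\varepsilon\Gamma)^{-1}+O(\gamma d)=\Gamma-\varepsilon\Gamma^2+O(1). \tag{12}$$

Suppose chain $i$ has age $A\le L\sqrt d$. Each update multiplies its largest off-diagonal entry, in absolute value, by at most $1+C/\sqrt d$ and adds $O(1)$. An acceptance by another chain resets the corresponding entry to at most $\sqrt d\log^2d$. These entries therefore remain $O(\sqrt d\log^2d)$.

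Consequently, each update sends $\Gamma_{ii}$ to $\Gamma_{ii}/(1+\varepsilon\Gamma_{ii})+O(1)$. Also, $\operatorname{tr}QM$ changes by $O(\gamma d)$ per iteration. Iterating from the time of proposal gives

$$\Gamma_{ii}=\frac{d\,x_t}{1+\varepsilon Ad\,x_t}+\sqrt d\,\zeta(z_t^i;s)+O\big((1+A)\log^2d\big).$$

Substitution in (11) gives the asserted term, with an error of $O((1+A)\log^2d/\sqrt d)$. Its mean vanishes by Lemma 2.

If $A>L\sqrt d$, then $\Gamma_{ii}\le Cd/L$. The actual term and the asserted term then both equal $-\sqrt d\,x_t+O(1+\sqrt d/L)$. This event has probability at most $C/\sqrt d$, so it contributes $C/L+o(1)$. Let $L\to\infty$. ∎

The estimates on marks and on $\Gamma$ also hold for $s=\infty$. In particular, the off-diagonal terms in (9) are negligible, and

$$\limsup\bar{\mathbb E}h_t^i\le\kappa/2. \tag{13}$$

### A.4 The Chains as Running Maxima

Define the *environment* at iteration $t$ to be the pair consisting of $\rho_t$ and the law of $h_t(Y)$ under $q_t$. Environments are tight by Lemma 2.

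**Lemma 4.** *Along a subsequence, and for $K\to\infty$ slowly enough, the environment at $t-K$ converges in law to a pair $(\rho,\operatorname{law}(G+O))$. Given this pair, $G\sim\mathcal N(0,2v)$ with $v=v(\rho)$, and $O$ is independent and centered. Jointly, $V_{t-K}\Rightarrow v+\mathbb V[O]/2$.*

*Let $(G,O,\zeta)_{k,j}$ be i.i.d., where $(G,\zeta)$ is centered Gaussian, independent of $O$, with covariance $2I_s$. Let $*$ denote the maximizer of $G_{k,j}+O_{k,j}-\kappa k$. On $\{v>0\}$, the conditional law of $(A_t^i,h_t^i,\zeta(z_t^i;s))$ given $\mathcal F_{t-K}$ converges jointly to that of*

$$(k_*,\;G_*+O_*-\kappa k_*,\;\zeta_*).$$

*Proof.* First take deterministic Gaussians with $V$ bounded and spectral law tending to $\rho$. Choose $\Lambda\to\infty$ so slowly that $\Lambda=o(\sqrt d)$ and $d^{-1}\sum_{\lambda_l\le\Lambda}(1-\lambda_l)^2\to v$. Let $G$ be the part of the quadratic term in (6) with $\lambda_l\le\Lambda$, and let $O=h(Y)-G$.

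The variable $O$ depends only on the $o(d)$ remaining eigendirections and on the direction $\Sigma^{1/2}\mu$. Removing these directions changes $G$ and $\zeta$ by $o(1)$ in $L^2$. Moreover, $\zeta=d^{-1/2}\sum_l\psi_s(\lambda_l)(\xi_l^2-1)+o(1)$ in $L^2$. The Lindeberg theorem gives the stated joint limit. Bounded fourth moments give convergence of means and variances. Skorokhod's representation extends this to random environments.

Now fix $K$. We have $\mathbb E D_{\mathrm{KL}}(q_{t+1}\|q_t)=O(1/d)$. By Pinsker's inequality, the proposals of iterations $t-K,\dots,t$ can be coupled with i.i.d. draws from $q_{t-K}$, with failure probability $o(1)$.

Computing their heights and marks under $q_{t-K}$ changes them by $o(1)$ in probability. Indeed, each $\Delta_t$ has nuclear norm $O(\gamma d)$ in probability, and the increment (8) tends to zero.

By Lemma 2, the chain has age at most $K$ at both $t-K-1$ and $t$, except with probability $C/K+o(1)$. On this event, (8) and (12) with $s=\infty$ show that its state loses $\kappa+o(1)$ in height at each update.

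By (7), its state at time $t$ thus maximizes, up to $o(1)$, the height at proposal minus $\kappa$ times the age. When $v>0$, the limiting maximizer is unique. Let $d\to\infty$, then $K\to\infty$, and diagonalize. ∎

We also take $K$ slow enough that $c_t$ is uniformly integrable. This is possible because, along a subsequence, the ages converge in law to an integrable variable.

For a limiting environment with $v>0$, put

$$b=\mathbb EG_*/v,\qquad c=\kappa\,\mathbb E(1+2k_*).$$

The selection of an index is monotone in its value of $G$, so $b\ge0$. Gaussian regression gives $\mathbb E\zeta_*=bI_s$.

The definition of $\kappa_J$ gives $\mathbb E[G_*/\sqrt{2v}-(k_*+\tfrac12)\kappa_J]\le0$, whatever the law of $O$. This is the key inequality

$$2b\sqrt{yv}\le c. \tag{14}$$

Equality holds when $O=0$ and $v=y$, because then $\kappa/\sqrt{2v}=\kappa_J$.

### A.5 The Limiting Past

We follow the spectrum backward from the uniformly chosen iteration. Rare, very old states might make it move abruptly, so we use a clock that gives such iterations more time.

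**Lemma 5.** *There is a random continuous path $(\rho_\tau)_{\tau\ge0}$ of laws on $[0,\infty]$, starting from the limit $\rho$ of Lemma 4, with the following properties almost surely. Write $\nu=s\,\partial_sx$. While $\rho_\tau\ne\delta_0$,*

$$\partial_\tau x=\big(n_\tau'(x)-b_\tau-b_\tau/s\big)\nu+b_\tau x/s \tag{15}$$

*for almost every $\tau$, and this equation may be differentiated in $s$. Moreover:*

*(a) $c_\tau$ is bounded, and so is each derivative of $n_\tau$ on compact subsets of $(0,1]$. We have $n_\tau'(x)\ge c_\tau x$, $n_\tau''\ge c_\tau$, $b_\tau\ge0$, and $2b_\tau\sqrt{y\,v(\rho_\tau)}\le c_\tau$.*

*(b) $\int_0^\infty c_\tau\,d\tau=\infty$ and $\liminf_{\tau\to\infty}m_1(\rho_\tau)<\infty$.*

*(c) For almost every $\tau$ with $b_\tau>0$, we have $v(\rho_\tau)\ge\underline v:=\operatorname{ess\,inf}v(\rho_0)$.*

*Proof.* **Compactness.** Put $\alpha_t=1+N^{-1}\sum_i\min(A_t^i,\sqrt d)$. Going backward, give iteration $t$ a duration $\alpha_t\gamma/\sqrt d$ in the clock $\tau$, and a duration $\gamma/\sqrt d$ in a second clock $u$. Then $u(\tau)$ is 1-Lipschitz.

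The ratios $c_t/\alpha_t$ are bounded. The functions $n_t/\alpha_t$ are uniformly Lipschitz, and their higher derivatives are bounded away from $x=0$. Lemma 3 bounds the mean of $\int\zeta_t^2\,du$ on bounded intervals.

By Lemma 3, the differences $F(s)-F(s')$ are therefore tight as continuous paths. Up to $o(1)$, they equal $\int\log\frac{1+s\lambda}{1+s'\lambda}\,d\rho$. These continuous functionals, with rational $s,s'$, determine a law on $[0,\infty]$.

Pass to a subsequence and use Skorokhod's representation for the paths and the time integrals of the coefficients. We obtain $\rho_\tau$, $u(\tau)$, and weak limits $c_\tau,n_\tau,\hat\zeta_\tau$ of $c_t/\alpha_t,n_t/\alpha_t,\zeta_t/\alpha_t$. They satisfy

$$\frac d{d\tau}\int\log\frac{1+s\lambda}{1+s'\lambda}\,d\rho_\tau=n_\tau(x(s))-n_\tau(x(s'))-\hat\zeta_\tau(s)+\hat\zeta_\tau(s'). \tag{16}$$

The inequalities for $n_\tau$ follow from (10). Writing $\dot u=du/d\tau$, we have $c_\tau\ge\kappa\dot u$. Cauchy–Schwarz and the bound on $\int\zeta_t^2du$ show that $\hat\zeta_\tau=0$ almost everywhere on $\{\dot u=0\}$.

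**The marks away from $\delta_1$.** The ratio $b/c$ is a measurable function of the limiting environment. Approximating it by continuous functions gives $\mathcal F_{t-K}$-measurable variables $\theta_t\ge0$ that converge jointly to it on $\{v>0\}$.

By (14), we may require $2\theta_t\sqrt{yv_t}\le1$, where $v_t=\int\min((1-\lambda)^2,\Lambda)\,d\rho_{t-K}$ and $\Lambda\to\infty$ slowly. Consider

$$\zeta_t(s)-\zeta_t(s')-\theta_tc_t\,(I_s-I_{s'})(\rho_{t-K}),$$

restricted to the event that $\rho_{t-K}$ lies outside a fixed neighborhood of $\delta_1$. These variables are uniformly integrable. By Lemma 4, their conditional means given $\mathcal F_{t-K}$ vanish in $L^1$.

Split the iterations into residue classes modulo $K+1$ and apply the martingale weak law. The averages over any fixed length of $u$-time then vanish. Since $I_s-I_{s'}$ is a continuous functional, it follows that

$$\hat\zeta_\tau(s)-\hat\zeta_\tau(s')=b_\tau(I_s-I_{s'})(\rho_\tau) \tag{17}$$

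almost everywhere on the open set $\{\rho_\tau\ne\delta_1\}$. Here $b_\tau$ is a local weak limit of $\theta_tc_t/\alpha_t$. Lower semicontinuity of $v$ gives its bound in (a).

**The marks at $\delta_1$.** At the time of proposal, $\zeta(Y;s)-\psi_s(1)\zeta(Y;\infty)$ has variance $2\int(\psi_s-\psi_s(1))^2d\rho_t+o(1)$. This is small near $\delta_1$. Ages are tight and marks are bounded in $L^2$, so $\hat\zeta_\tau(s)=x(s)\hat\zeta_\tau(\infty)$ almost everywhere on $\{\rho_\tau=\delta_1\}$.

The left side of (16) vanishes almost everywhere on this set. Hence $n_\tau$ is affine there, which forces $c_\tau=0$ and $\dot u=0$.

Set $b_\tau=0$ wherever $\dot u=0$. Then (17) holds almost everywhere. Insert it into (16) and differentiate in $\log s$ to obtain (15). Differentiation is legitimate because each $s$-derivative of $b_\tau I_s$ is locally bounded by $Cb_\tau\sqrt v\le Cc_\tau$.

**Properties (b) and (c).** By Lemma 2, the expected $\tau$-time needed to reach a given $u$ is at most $Cu$. Hence $u(\tau)\to\infty$ and $\int c_\tau\,d\tau=\infty$.

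By shift invariance, the spectrum at almost every fixed $u$-time has the law of $\rho_0$. This proves (c). Since $\mathbb Em_1(\rho_0)\le1+\mathbb E\sqrt{v(\rho_0)}<\infty$, Fatou's lemma gives the rest of (b). ∎

### A.6 A Maximum Principle and the Proof of Theorem 1

In Lemmas 6 and 7, dots denote $\tau$-derivatives, and we omit the subscript $\tau$.

**Lemma 6.** $\underline v>0$.

*Proof.* For laws near $\delta_1$, choose $s$ so that $x(s)=1/2$. Put

$$P=\int(\psi_s-\tfrac12)^2d\rho=\tfrac14-\nu.$$

Since $\psi_s$ is $s$-Lipschitz, $P\le s^2v$. Also, $|s\,\partial_s\nu|=2\big|\int(\psi_s-\frac12)^3d\rho\big|\le P$.

Differentiate (15), moving $s$ so as to keep $x=1/2$. While $P\le1/16$, we have $\nu\ge1/8$, and

$$\dot P=-n''\nu^2+\frac bs\Big(2P+\frac{s\,\partial_s\nu}{2\nu}\Big)\le-\frac c{64}+\frac{6bP}s\le-c\Big(\frac1{64}-3\sqrt{P/y}\Big).$$

During this time $\log s$ moves at bounded speed, since $|\partial_\tau x|\le C+b\sqrt v$.

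If $P$ were initially below a small constant depending only on $y$, it would keep decreasing. By Lemma 5(b), it would become negative, which is impossible. So $\rho_0$ almost surely avoids a fixed neighborhood of $\delta_1$. ∎

**Lemma 7.** *Let $0<\eta\le1/2$, and suppose that $c\ge2\eta b$ for almost every $\tau$. Put $\bar r(x)=(1-x)(1-\eta-\eta x)$. Then $\rho_0$ satisfies*

$$\frac{x(s)}s\le\bar r(x(s))\quad\text{for all }s>0,\qquad v\ge\eta+\frac{(m_1-1+\eta)^2}{1-\eta}. \tag{18}$$

*Proof.* The case $\rho_0=\delta_0$ is immediate. Otherwise, put $r=x/s\le m_1$ and $\beta=1/\nu-1/x$. Since $\nu\le x(1-x)$, we have $\beta\ge1/(1-x)$.

Follow a characteristic $\dot s=b+s(b-n'(x))$ of (15). Along it,

$$\dot x=br,\qquad\dot r=r\,(n'(x)-b),\qquad\dot\beta=br\beta^2-n''(x). \tag{19}$$

The characteristic exists for all $\tau$, because $b$ and $n'$ are bounded. Its coordinate $x$ is nondecreasing, and stays below one by Lemma 5(b).

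First,

$$\frac d{d\tau}\big(r-\bar r(x)\big)=r\,\big(n'(x)-2\eta bx\big)\ge0.$$

If $r>\bar r$ at some time, then $r$ is bounded away from zero afterwards. As $x\le1$, this forces $\int b<\infty$. Then (19) and $\int c=\infty$ give $r\to\infty$, contradicting Lemma 5(b). Hence $r\le\bar r$ along the entire characteristic.

Next, put $\bar\beta=(1-2\eta x)/\bar r=-\bar r'/\bar r$. It satisfies $\bar\beta'=\bar\beta^2-2\eta/\bar r$. Therefore

$$\frac d{d\tau}(\bar\beta-\beta)=\dot x\,(\bar\beta+\beta)(\bar\beta-\beta)+n''-2\eta b\,\frac r{\bar r}\ \ge\ \dot x\,(\bar\beta+\beta)(\bar\beta-\beta).$$

Suppose that $\bar\beta-\beta=D>0$ initially, at $x=x_0$. The difference stays positive. Integrating and using $\beta\ge1/(1-x)$ gives

$$\frac1{\bar r(x)}\ge\bar\beta-\beta\ge D\,\frac{\bar r(x_0)}{\bar r(x)}\,\frac{1-x_0}{1-x}.$$

So $x$ stays away from one, and $\beta\le\bar\beta$ stays bounded. But then $\dot\beta\le C\dot x-c$ forces $\beta\to-\infty$, a contradiction.

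Thus $\beta\ge\bar\beta$ at $\tau=0$. Letting $s\to0$ gives $m_2/m_1^2\ge1/(1-\eta)$. Substitution in $v=1-2m_1+m_2$ proves (18). ∎

*Proof of Theorem 1.* By Lemma 5, $c_\tau\ge2b_\tau\sqrt{y\underline v}$. Lemma 7 therefore gives $\underline v\ge\min(\sqrt{y\underline v},1/2)$. Since $\underline v>0$,

$$\underline v\ge\min(y,1/2).$$

**Case (ii).** Here $y>1/2$, so $c_\tau\ge b_\tau\kappa/\kappa_J$. On a characteristic starting at $x_0$, equation (19) gives

$$\frac d{d\tau}\log r\ge c_\tau(x_0-\kappa_J/\kappa).$$

Lemma 5(b) therefore excludes $x_0>\kappa_J/\kappa$. Letting $s\to\infty$ shows that $\rho_0(\{0\})\ge1-\kappa_J/\kappa$ almost surely. The portmanteau theorem proves (ii).

**Case (i).** Here $v\ge y$ almost surely. Apply Fatou's lemma to the nonnegative variable $h_t^i-h_t(Y)+e_t^i$, where $Y$ is the chain's first proposal. By (13) and the coupling in Lemma 4,

$$\frac\kappa2\ \ge\ \mathbb E\max_{k,j}(G_{k,j}+O_{k,j}-\kappa k)\ \ge\ \mathbb E\max_{k,j}(G_{k,j}-\kappa k)\ =\ \frac\kappa2+\mathbb E\Big[\sqrt{2v}\,\Phi_J\Big(\frac\kappa{\sqrt{2v}}\Big)\Big].$$

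The middle inequality follows by evaluating the first maximum at the maximizer of the second. It is strict unless $O=0$, since a nonconstant $O$ changes the maximizer with positive probability.

The last integrand is zero at $v=y$ and positive for $v>y$. Hence $v=y$ and $O=0$ almost surely. Lemma 4 now gives $\bar{\mathbb P}(A_t^i=0)\to a_J$ and $V_t\to y$. Since $\mathbb V_{q_t}[\log w_t]=dV_t/2$, the first two assertions follow.

It remains to identify $\rho_0$. Lemma 7 with $\eta=y$ gives $m_1=1-y$ and $x/s\le\bar r(x)$. Equality holds in (14), so the local coefficients are constants with $c=2yb>0$.

Telescope the nonnegative quantity $F_t(s)$ and use Lemma 3 and (10). This gives

$$0\le\mathbb E\big[I_s-y\,x(s)^2\big]=\mathbb E\big[x(s)/s-\bar r(x(s))\big].$$

The integrand is nonpositive, so it vanishes almost surely. Thus $x=s(1-x)(1-y-yx)$ for every $s$. This equation has a unique root in $[0,1]$. It is the transform equation of the Marchenko–Pastur law with ratio $y/(1-y)$, scaled by $1-y$, whose density is (3). ∎
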